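# One Nested Path of Partial Incentives Attains the Optimal Approximation Ratio at Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional influence maximization divides a budget $t$ into discounts for $n$ users. It is an instance of maximizing the multilinear extension of a monotone submodular function under an $L_1$ constraint. Umrawal, Robson, Aggarwal and Quinn constructed a nested, continuous path of allocations that is a $(1-1/e)$-approximation at every budget. We construct such a path in randomized polynomial time with ratio $\rho(t/n)-\varepsilon$, where $\rho(c)=1-(1-c)^{1/c}$ for $c\le 1/2$ and $\rho(c)=1-(1-c)/(1+2\sqrt{c(1-c)})$ for $c\ge1/2$. In the value oracle model, $\rho$ is the best possible ratio even for a single budget announced in advance. Serving all budgets with one nested path therefore costs nothing in the worst case.

## 1 Introduction

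A marketer who offers discounts to influencers often does not know the final size of the campaign. More money may become available, and a discount that has been offered is hard to withdraw. It is then useful to have one plan that covers all budgets and never lowers anyone's discount.

Umrawal et al. [2026] studied this setting as *fractional influence maximization* (FIM). Their main result (Theorem 5) is that interpolating between consecutive greedy sets gives a path with ratio $1-1/e$ at every budget. It holds for the multilinear extension of any monotone submodular function.

Better ratios are known for a single budget $t=cn$. With polynomially many value queries, the optimal ratio is

$$
\rho(c)=\begin{cases}1-(1-c)^{1/c}, & 0<c\le \frac12,\\[1mm] 1-\dfrac{1-c}{1+2\sqrt{c(1-c)}}, & \frac12\le c\le1,\end{cases}
$$

and we set $\rho(0)=1-1/e$.

| $c$ | 0.1 | 0.25 | 0.5 | 0.6 | 0.75 | 0.9 |
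|---|---|---|---|---|---|---|
| $\rho(c)$ | 0.651 | 0.684 | 0.750 | 0.798 | 0.866 | 0.938 |

The two branches come from different algorithms. Both take $c$ as input, and their outputs for different budgets need not be nested. We show that one nested path attains the entire curve.

### 1.1 Our Contributions

1. We give a polynomial-time algorithm that outputs a nested, continuous, piecewise-linear path with ratio $\rho(t/n)-\varepsilon$ for all $t\in[0,n]$ (Theorem 1). It needs no additional assumption on the objective. For $\varepsilon<1/(7n)$, its guarantee exceeds $1-1/e$ at every positive budget.
2. We show that the path can be taken to be a greedy curve followed by at most three line segments (Theorem 2).
3. We obtain a random ordering of the users whose prefixes have asymptotically optimal ratios for the discrete problem (Corollary 1).

Our algorithm is randomized and considerably slower than that of Umrawal et al.

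### 1.2 Literature Review

*1.2.1 A Single Budget.* The greedy ratio $1-1/e$ is due to Nemhauser et al. [1978]. The ratio $1-(1-c)^{1/c}$ is implicit in the measured continuous greedy algorithm of Feldman et al. [2011]. Filmus et al. [2025] made it explicit and proved hardness at $\rho(c)$ when $c\ge1/2$ or $1/c$ is an integer. Feldman and Kuhnle [2025] showed that measured continuous greedy is optimal for $c\le1/2$. They also showed that an adaptation of continuous double greedy [Buchbinder et al. 2014] is optimal for $c\ge1/2$. Thus the function $\rho$ and its optimality are known. Our contribution is to attain it simultaneously with nested solutions.

*1.2.2 All Budgets.* Laitila and Moilanen [2015] refined the greedy analysis for budgets above $n/2$. At an integer budget $t\le n/2$, greedy can be as poor as $1-(1-1/t)^t$. Bienkowski et al. [2026] constructed orderings with ratio about $1/1.373$ at every cardinality, without requiring efficient computation.

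*1.2.3 Techniques.* Our greedy curve is a budget-independent form of measured continuous greedy. Lemma 4(b) builds on the double greedy comparison of Buchbinder et al. [2014], weighted versions of which appear in Mualem and Feldman [2022] and Qi [2022]. Filmus et al. used an affine rounding of the form $p^2+2p(1-p)y$ for the linear program of maximum coverage. Lemma 5 follows the round-or-cut idea [Carr et al. 2000], implemented by projected gradient steps [Zinkevich 2003].

### 1.3 Organization

Section 2 fixes notation, and Section 3 states the problem. Section 4 contains the algorithm and the proofs. Section 5 concludes.

## 2 Background

Let $f:2^\Omega\to\mathbb R_{\ge0}$ be monotone and submodular, with $|\Omega|=n\ge2$. Subtracting a constant and scaling, we may assume that $f(\emptyset)=0$ and $f(\Omega)=1$. The *multilinear extension* is $F(\mathbf x)=\mathbb E f(R)$, where $R$ contains each $i$ independently with probability $x_i$. In FIM, $f$ is the expected cascade size and $x_i$ is the discount of user $i$.

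Write $\bar{\mathbf x}=\frac1n\sum_i x_i$. Each $\partial_iF$ lies in $[0,1]$, does not depend on $x_i$, and is nonincreasing in $\mathbf x$. The function $F$ is nondecreasing and concave along nonnegative directions [Calinescu et al. 2011].

A *majorant* is an affine function $A$ with $A(\mathbf 1_S)\ge f(S)$ for all $S\subseteq\Omega$. Put $g_i(\mathbf x)=(1-x_i)\partial_iF(\mathbf x)$. Taking expectations in $f(S)\le f(R)+\sum_{i\in S}[f(R\cup\{i\})-f(R)]$ shows that

$$A_{\mathbf x}(\mathbf y)=F(\mathbf x)+\sum_i y_i\,g_i(\mathbf x)$$

is a majorant for every $\mathbf x$.

## 3 Problem Formulation

Let $\mathrm{OPT}(t)=\max\{F(\mathbf x):\mathbf x\in[0,1]^n,\ \langle\mathbf 1,\mathbf x\rangle\le t\}$. By concavity along rays, $\mathrm{OPT}(t)/t$ is nonincreasing.

**Problem 1 (FIM for all budgets).** *Given a value oracle for $f$, find a path $\mathbf x:[0,n]\to[0,1]^n$ with nondecreasing coordinates and $\langle\mathbf 1,\mathbf x(t)\rangle=t$, such that $F(\mathbf x(t))$ approximates $\mathrm{OPT}(t)$ for every $t$.*

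We call such a path *nested*. For $c\ge1/2$, put $p_c=\sqrt c/(\sqrt c+\sqrt{1-c})$ and $q_c=1-p_c$. Then

$$p_c^2+2p_cq_c\,c=c,\qquad p_c^2+2p_cq_c=\rho(c).\tag{1}$$

**Lemma 1.**

*(a) The function $\rho$ is increasing, and it is convex on $[0,\frac12]$. For $\beta\in[0,1]$, the function $\rho(c)(\beta+c)$ is convex on $[0,1]$.*

*(b) For $\tau>0$, the function $N_\tau(c)=1/(1-e^{-\tau/c})$ is increasing and convex.*

*(c) For $c\ge\frac12$, we have $\frac9{16}\big(\frac43(1-c)\big)^{1/c}\le1-\rho(c)$.*

*Proof.* (a) On the first branch, $\rho=1-e^{-M}$ with $M=\sum_{j\ge0}c^j/(j+1)$. The coefficient of $c^j$ in $(M')^2$ is at most $(j+1)^2/(j+2)$. In $M''$ it is $(j+1)(j+2)/(j+3)$. Hence $\rho''\ge0$.

On the second branch, put $r=\sqrt{c/(1-c)}\ge1$. Then

$$\rho'=\frac{(1+r^2)^2}{r(1+r)^3},\qquad \frac{\rho''}{\rho'}=(3r^2-4r-1)\frac{1+r^2}{2r^2(1+r)}\ge-1 .$$

So $(\beta+c)\rho''+2\rho'\ge0$ on both branches. At $c=\frac12$, the derivative $\rho'$ jumps up from $1-\ln2$ to $\frac12$.

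(b) We have $N_\tau'(c)=\tau^{-1}(x/\sinh x)^2$ with $x=\tau/(2c)$.

(c) Put $u=(1-c)/c\in[0,1]$. The claim is $K(u)\le J(u)$, where

$$K(u)=\ln\Big(1+\frac{2\sqrt u}{1+u}\Big),\qquad J(u)=u\ln\Big(1+\frac1u\Big)+(1-u)\ln\frac43 .$$

Both functions are concave. Since $J(\frac12)=J(1)=\ln2\ge K$, the claim holds on $[\frac12,1]$. The tangents of $K$ at $\frac1{16},\frac14,\frac49$ give the upper bounds

$$0.245+2.26u,\qquad 0.455+0.534u,\qquad 0.562+0.208u.$$

These lie below $J$ on $[0,0.12]$, $[0.12,0.25]$ and $[0.25,0.5]$ respectively, because $J(0)>0.287$, $J(0.12)>0.521$ and $J(0.25)>0.618$. □

## 4 Main Results

The two branches of $\rho$ compete for the budget. Small budgets require greedy choices, but these can commit too much to users who later become redundant. We therefore stop the greedy phase while its gains can still pay for those commitments. Two further points then suffice, and convexity handles the budgets between them.

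### 4.1 Candidate Paths and Their Properties

Fix a small $\eta>0$, and put $\zeta=\eta/(5n)$.

**The greedy curve.** Start at $\mathbf w(0)=\mathbf 0$. In each step, estimate every $g_i$ to within $\zeta/3$ and choose the $i$ with the largest estimate. For time $\zeta/(3n)$, raise this coordinate at rate $dw_i/d\tau=n(1-w_i)$. At time $\ln(1/\eta)$, finish with a segment to $\mathbf 1$.

The average of $-\ln(1-w_i(\tau))$ equals $\tau$, so Jensen's inequality gives $\bar{\mathbf w}(\tau)\le1-e^{-\tau}$. During a step that starts at $\mathbf x$,

$$\frac{d}{d\tau}F(\mathbf w(\tau))=n\,g_i(\mathbf w(\tau))\ge n\big(\max_j g_j(\mathbf x)-\zeta\big).\tag{2}$$

**The other candidates.** Take $\mathbf y\in[0,1]^n$, $\tau_0\in[0,\ln2]$, $s\ge0$ and $p\in[0,1]$. Write $q=1-p$ and $\mathbf w=\mathbf w(\tau_0)$, and define

$$
\begin{aligned}
h_i&=p^2+2pq\,y_i,\\
x^{(1)}_i&=1-(1-w_i)e^{-2sy_i},\\
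x^{(2)}_i&=\max\{x^{(1)}_i,\ h_i+q^2(1-2y_i)^2w_i\}.
\end{aligned}\tag{3}
$$

Then $\mathbf w\le\mathbf x^{(1)}\le\mathbf x^{(2)}\le\mathbf 1$. The candidate follows the greedy curve to $\mathbf w$, and then follows segments through $\mathbf x^{(1)}$ and $\mathbf x^{(2)}$ to $\mathbf 1$.

Throughout, let

$$L=L(s)=\frac{e^{2s}-1}{2s}=e^s\,\frac{\sinh s}{s},\qquad L(0)=1 .$$

This function is increasing and convex. For $s\le\ln 2$, the product formula for $\sinh$ gives

$$\ln\frac{\sinh s}{s}\ge \frac{s^2}6-\frac{s^4}{180}\ge0.16s^2.\tag{4}$$

Call $(s,p)$ *admissible* if $s\le\ln2$, $(2+e^s)/8\le p<1$, and

$$1-e^{-2sy}\le p^2+2pq\,y\quad\text{for all }y\in[0,1].\tag{5}$$

Condition (5) is preserved when $p$ increases or $s$ decreases.

**Lemma 2.** *Let $0\le s\le\ln 2$.*

*(a) If $qL\le1$, then (5) holds, and $Le^{-2sy}\ge1+p(1-2y)$ for $y\in[\frac12,1]$.*

*(b) Let $p=\frac12+\gamma$ with $\gamma\ge0$. If $\gamma\ge0.023$ or $L\le2.059+4.24\gamma$, then (5) holds.*

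*(c) For $\nu\ge1$, we have $1-(1-Le^{-2s})\nu\le(1+(L-1)\nu)e^{-2s\nu}$.*

*Proof.* We may assume $s>0$.

(a) Put $\xi=1-2y$ and $p'=1-1/L=s-(s\coth s-1)$, so that $0\le s-p'\le s^2/3$. We claim that

$$Le^{-2sy}=\frac{\sinh s}{s}e^{s\xi}\ge1+p'\xi.$$

This is clear for $\xi\ge0$. For $\xi<0$ it follows from (4), since

$$\ln(1+p'\xi)-s\xi\le(s-p')|\xi|-\frac{p'^2\xi^2}{2}\le\frac{(s-p')^2}{2p'^2}\le\frac{s^2}{2(3-s)^2}\le0.1s^2 .$$

The claim is exactly (5) for $p'$. Both assertions follow from $p\ge p'$.

(b) Minimizing over all real $y$ shows that (5) holds whenever $H(s/(pq))\ge1-p^2$, where $H(x)=(1+\ln x)/x$. At $(s,p)=(\ln2,0.523)$, the left side exceeds $0.727$ and the right side is smaller. This settles $\gamma\ge0.023$.

For $\gamma\le0.023$, let $2s'=1.305+3.4\gamma$. Then $s'/(pq)\le2.61+7.1\gamma$. The function $H$ is convex and decreasing on $[2,\infty)$, with $H(2.61)>\frac34$ and $H'(2.61)>-1/7.1$. Hence $H(s'/(pq))\ge\frac34-\gamma\ge1-p^2$, and (5) holds for $s'$. The tangent of $L$ at $2s=1.305$ gives $L(s')\ge2.059+4.24\gamma$, so $s\le s'$.

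(c) Put $a=L-1$ and $b=1-Le^{-2s}\in(0,1)$. The claim is trivial for $\nu\ge1/b$. On $[0,1/b)$, let

$$G(\nu)=\ln\frac{1+a\nu}{1-b\nu}-2s\nu.$$

Then $G(0)=G(1)=0$ and $G'(1)=(e^{2s}-1)/L-2s=0$. The equation $G'=0$ is quadratic, and its other root lies in $(0,1)$ by Rolle's theorem. Since $G'\to\infty$ at $1/b$, we get $G\ge0$ on $[1,1/b)$. □

The next inequality will show that each user's greedy gain pays for the excess $x_i^{(2)}-h_i$. For $p\ge3/8$, define

$$z_i=1-w_i,\qquad\theta_i=\frac{2q(1-y_i)}p,\qquad\mu_i=1-\frac{1-e^{-2sy_i}}{h_i},\qquad\omega_i=\min\{\theta_iw_i,\ z_i\mu_i^+\},$$

where $a^+=\max\{a,0\}$.

**Lemma 3.** *If $(s,p)$ is admissible, then $x_i^{(2)}=w_i+(z_i-\omega_i)h_i$, and*

$$x^{(2)}_i-h_i\le\frac L{z_i}\big(q^2w_i-2pq\,y_i\omega_i\big).\tag{6}$$

*Proof.* Drop the index, and put $\xi=1-2y$ and $E=e^{-2sy}$. Then

$$h=p(1-q\xi),\qquad 1-h=q(1+p\xi),\qquad 1-h-\theta h=q^2-2pqy\theta=q^2\xi^2 .$$

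By (5), $\mu\ge0$. Substituting $\omega=z\mu$ and $\omega=\theta w$ in $w+(z-\omega)h$ gives the two terms of the maximum in (3). This proves the first assertion.

The bracket in (6) is at least $q^2\xi^2w\ge0$. If $\omega=\theta w$, it equals the left side, and (6) holds. Assume from now on that $\omega=z\mu<\theta w$, so that $x^{(2)}=1-zE$.

*Case 1: $\xi\le0$.* We first show that $z\le qL$. This is trivial if $qL\ge1$. Otherwise Lemma 2(a) gives

$$h\mu=E-q(1+p\xi)\ge(1+p\xi)(1/L-q).$$

Since $h\theta\le q(1+p\xi)$, we get $\mu\ge\theta(1/(qL)-1)$. Therefore $z<\theta/(\theta+\mu)\le qL$.

The right side of (6) is thus at least $qw-p(1-\xi)\omega$. Subtracting the left side, $w(1-h)-\omega h$, leaves $-p\xi(qw-p\omega)$. This is nonnegative because $p\omega\le q(1+\xi)w$.

*Case 2: $\xi>0$.* We will choose $D\ge0$ such that $\tilde L=(1+D\xi)^2/E$ is at most $L$. Replace $L$ by $\tilde L$ in (6), and use $\tilde Lq^2/z+zE\ge2q(1+D\xi)$. The right side minus the left side is then at least

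$$2q(1+D\xi)-\tilde Lq^2-2pqy\mu\tilde L-(1-h)=\frac{pq\,\xi^2}{1-q\xi}\Big[2D-\frac{(1-\xi)D^2}{p}-q(\tilde L-1)\Big].$$

It remains to make the last bracket nonnegative. This is immediate for $s=0$ with $D=0$. Otherwise put $m=e^s-1\in(0,1]$. We have

$$p\ge\frac{3+m}8,\qquad (1+m)s^2\le m^2,\qquad \tilde L\le e^{s+(2D-s)\xi}.$$

If $\xi\ge\frac14$, take $D=s/2$. Then $\tilde L\le1+m\le L$, and

$$2D-\frac{(1-\xi)D^2}p\ge s-\frac{3m^2}{2(1+m)(3+m)}\ge s-\frac{3m}{16}.$$

The convex function $s/m=\ln(1+m)/m$ lies above its tangent at $1$, so it is at least $\frac{11}{16}+\frac{1-m}8$. The last display is therefore at least $m(5-m)/8\ge qm$, as required.

If $\xi<\frac14$, take $D=m/2$. Since $m-s\le0.64s^2$, inequality (4) gives $\tilde L\le L$. Also

$$\tilde L-1\le m+(1+m)\big(e^{0.64s^2\xi}-1\big)\le m+m^2\xi .$$

Using $4p^2\ge(3+m)^2/16\ge m$ and $4pq\le1$, we obtain

$$2D-\frac{(1-\xi)D^2}p=m-\frac{m^2}{4p}+\frac{m^2\xi}{4p}\ge q(m+m^2\xi).\qquad\square$$

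**Lemma 4.** *For each $\mathbf y$, $\tau_0,s\in[0,\ln2]$ and $p\in[\frac38,1]$, there are explicit majorants $A'$ and $A''$, with slopes in $[0,1]$, that have the following properties.*

*(a) $F(\mathbf x^{(1)})=e^{-2s}F(\mathbf w)+(1-e^{-2s})A'(\mathbf y)$.*

*(b) Suppose that $(s,p)$ is admissible and that $\frac d{d\tau}F(\mathbf w(\tau))\ge\lambda L$ on $[0,\tau_0]$, where $\lambda>0$. Put $X=\bar{\mathbf x}^{(2)}-\bar{\mathbf h}$. Then*

$$\lambda X\le q^2F(\mathbf w),\qquad F(\mathbf x^{(2)})\ge p^2f(\Omega)+2pq\,A''(\mathbf y)+\lambda X .$$

*Proof.* (a) Let $x_i(r)=1-z_ie^{-ry_i}$. Then $\frac d{dr}[e^rF(\mathbf x(r))]=e^rA_{\mathbf x(r)}(\mathbf y)$. Let $A'$ be the average of $A_{\mathbf x(r)}$ over $r\in[0,2s]$ with weight $e^r$, and integrate.

(b) We move a lower point $\mathbf l$ up from $\mathbf 0$ and an upper point $\mathbf u\ge\mathbf l$ down from $\mathbf 1$. In the first stage, for $0\le\tau\le\tau_0$, set

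$$l_i=w_i(\tau),\qquad u_i=1-\big(\omega_i-\theta_i(w_i-w_i(\tau))\big)^+ .$$

In the second stage, both points move at constant velocity to $\mathbf x$, where $x_i=w_i+(z_i-\omega_i)h_i$. Write $a_i=\partial_iF(\mathbf l)$ and $b_i=\partial_iF(\mathbf u)$, so that $a_i\ge b_i\ge0$. Define

$$A''(\mathbf v)=F(\mathbf x)+\sum_i\Big[v_i\int a_i\,|du_i|-(1-v_i)\int b_i\,dl_i\Big].$$

For a set $S$, the point that equals $\mathbf u$ on $S$ and $\mathbf l$ elsewhere travels from $\mathbf 1_S$ to $\mathbf x$. At that point $\partial_iF$ lies in $[b_i,a_i]$. Integrating shows that $A''$ is a majorant.

Since $F(\mathbf x)=\sum_i\int a_i\,dl_i$ and $f(\Omega)-F(\mathbf x)=\sum_i\int b_i|du_i|$, we have

$$
\begin{aligned}
F(\mathbf x)-p^2f(\Omega)-2pqA''(\mathbf y)={}&\sum_i\int a_i\big(q^2dl_i-2pqy_i|du_i|\big)\\
&+\sum_i\int b_i\big(2pq(1-y_i)dl_i-p^2|du_i|\big).
\end{aligned}
$$

In the second stage, $dl_i:|du_i|=h_i:(1-h_i)$, and

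$$q^2h_i-2pqy_i(1-h_i)=(h_i-p)^2=p^2(1-h_i)-2pq(1-y_i)h_i .$$

That stage therefore contributes nonnegative multiples of $a_i-b_i$.

In the first stage, $|du_i|\le\theta_i\,dl_i$, so both measures in parentheses are nonnegative. Let $\Gamma$ be the first-stage part of the first sum. Clearly $\Gamma\le q^2F(\mathbf w)$. At the last moment when coordinate $i$ is raised, the equality in (2) gives $a_i\ge\lambda L/(nz_i)$. The same bound holds earlier, because $a_i$ is nonincreasing. Hence, by Lemma 3, $\mathbf x=\mathbf x^{(2)}$ and

$$\Gamma\ge\sum_i\frac{\lambda L}{nz_i}\big(q^2w_i-2pqy_i\omega_i\big)\ge\lambda X.\qquad\square$$

### 4.2 Approximation Algorithm for All Budgets

We would like to take $\mathbf y$ to be the indicator of an optimal set. By Lemma 4, it is enough that $\mathbf y$ scores as well as an optimal set on the relevant majorants.

For $j=0,\dots,n$, the algorithm keeps a vector $\mathbf y^j$ in $Y_j=\{\mathbf y\in[0,1]^n:\langle\mathbf 1,\mathbf y\rangle=j\}$ and a number $v_j\ge f_j^*:=\max_{|S|=j}f(S)$. Let $P$ be the least concave function on $[0,1]$ lying above the points $(j/n,v_j)$. Define $\mathbf y(k)$ by interpolating the $\mathbf y^j$ linearly between consecutive vertices of the graph of $P$. Then $\bar{\mathbf y}(k)=k$.

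The *tests* are the following majorants:

- $A_{\mathbf x}$, for the starting point $\mathbf x$ of every greedy step;
- $A'$ and $A''$, for $\mathbf y=\mathbf y(k)$ and all $(k,\tau_0,s,p)$ in the box $[0,1]\times[0,\ln2]^2\times[\frac38,1]$.

**Algorithm 1 (Nested-Path).**

1. Compute the greedy curve. Set $\mathbf y^j=(j/n)\mathbf 1$, $v_0=0$, and $v_j=1$ for $j\ge1$.
2. Using a fine grid in the box, estimate each test by an affine function $\hat A$ with slopes in $[0,1]$ and uniform error at most $\zeta$.
3. If $\hat A(\mathbf y^j)<v_j-3\zeta$ for some $\hat A$ and $j$, replace $\mathbf y^j$ by the projection of $\mathbf y^j+(\zeta/n)\nabla\hat A$ onto $Y_j$. After every $\lfloor n^2/\zeta^2\rfloor+1$ updates of this $j$, lower $v_j$ by $\zeta$. Return to step 2.
4. Consider the greedy curve and the candidates (3) on the grid, each parametrized by its budget. Select the one with the largest estimated value of $\min_{1\le t\le n}[F(\mathbf x(t))/P(t/n)-\rho(t/n)]$.
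5. Replace its portion on $[0,1]$ by the segment from $\mathbf 0$ to $\mathbf x(1)$, and return it.

#### 4.2.1 Computational Complexity

**Lemma 5.** *With high probability, steps 1–3 finish in time polynomial in $n$ and $1/\eta$, with the following outcome. The function $P$ is nondecreasing, $P(0)=0$, $P(1)=1$, and $P(c)\ge\mathrm{OPT}(cn)$. Every test $A$ satisfies $A(\mathbf y(k))\ge(1-\eta)P(k)$ for all $k$.*

*Proof.* The coefficients of a test are sums of at most $n+1$ expectations of bounded random variables. Each can be sampled by drawing a point of an explicit curve, drawing a set, and making at most two oracle calls. By Hoeffding's inequality, polynomially many samples make all estimates accurate with high probability.

The curves in Lemma 4 depend on $(k,\tau_0,s,p)$ with Lipschitz constant polynomial in $n$, because $p\ge3/8$ and $h_i\ge9/64$. The same holds for the tests. For $A''$, this follows by integrating by parts, since $a_i$ and $b_i$ are monotone and bounded. A polynomial grid therefore approximates every test to within $\zeta$.

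The indices $0$ and $n$ are never updated. For another index, suppose $f_j^*=f(O)\ge v_j-\zeta$ with $|O|=j$. At an update, $\langle\nabla\hat A,\mathbf 1_O-\mathbf y^j\rangle>\zeta$. So $\|\mathbf y^j-\mathbf 1_O\|_2^2$ falls by at least $2\zeta^2/n-\zeta^2/n$. This can happen at most $n^2/\zeta^2$ times. Consequently, lowering $v_j$ preserves $v_j\ge f_j^*$, and there are $O(n^3/\zeta^3)$ updates in total.

At termination, $A(\mathbf y^j)\ge v_j-5\zeta\ge(1-\eta)v_j$ for $j\ge1$, since $v_j\ge1/n$. Also $A(\mathbf y^0)\ge0$. Interpolation gives the claim for all $k$. The concave function $P$ is nondecreasing because its maximum is at $1$. Finally, $F(\mathbf x)\le\mathbb E\,P(|R|/n)\le P(\bar{\mathbf x})$. □

Only sample averages of $f$ are used. Under the independent cascade model, each oracle call can thus be replaced by one simulated cascade.

#### 4.2.2 Approximation Guarantee

**Theorem 1.** *For every $\varepsilon>0$, Nested-Path with a suitable $\eta=\Theta(\varepsilon)$ runs in time polynomial in $n$ and $1/\varepsilon$. It returns a nested, continuous, piecewise-linear path that, with high probability, satisfies*

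$$F(\mathbf x(t))\ge\Big(\rho\big(\max\{t,1\}/n\big)-\varepsilon\Big)\mathrm{OPT}(t)\qquad\text{for all }t\in[0,n].$$

Since $\rho(1/n)\ge1-e^{-1-1/(2n)}\ge1-1/e+1/(7n)$, any $\varepsilon<1/(7n)$ improves on $1-1/e$ at every positive budget. We derive Theorem 1 from Theorem 2 below.

### 4.3 Existence of an Optimal-Ratio Path

Fix the outcome of Lemma 5. For the analysis, multiply $f$ and all tests by $1/(1-2\eta)$. Then $f(\Omega)\ge1$, and

$$A(\mathbf y(k))\ge P(k),\qquad \frac d{d\tau}F(\mathbf w(\tau))\ge\frac{P(k)-F(\mathbf w(\tau))}{k}\tag{7}$$

for all tests $A$ and all $k\in(0,1]$. The second inequality follows from (2), the tests $A_{\mathbf x}$, and $P(k)\ge k$. Integrating it gives

$$F(\mathbf w(\tau))\ge(1-e^{-\tau/k})P(k).\tag{8}$$

A candidate *serves* $c$ if it contains a point $\mathbf x$ with $\bar{\mathbf x}\le c$ and $F(\mathbf x)\ge\rho(c)P(c)$. Its point of budget exactly $cn$ then has at least this value.

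**Theorem 2.** *Either the greedy curve serves every $c\le1-\eta$, or a candidate (3) with $\mathbf y=\mathbf y(k)$ and parameters in the box serves every $c\in[0,1]$.*

#### 4.3.1 Proof of Approximation Guarantee

*Proof of Theorem 2.*

**Step 1: When the greedy curve suffices.** By (8), the point $\mathbf w(-\ln(1-c))$ serves $c$ whenever $c\le\frac12$. If $P(c)\equiv c$, then (8) with $k=1$ handles all $c\le1-\eta$. Suppose next that

$$P(k)\ge\tfrac7{16}N_{\ln(4/3)}(k)\quad\text{for some }k.\tag{9}$$

Then $F(\mathbf w(\ln\frac43))\ge\frac7{16}\ge\frac7{16}P(c)$. For $\frac12<c\le1-\eta$, integrate (7) with $k=c$ from $\ln\frac43$ to $-\ln(1-c)$. Lemma 1(c) shows that $c$ is served.

We may therefore assume that $P$ is not linear and that (9) fails. In particular, $P(\frac12)<1$.

**Step 2: Parameters.** Let $\ell(c)=\lambda(\beta+c)$ be a supporting line of $P$ at $k>0$, with $\lambda>0$. Thus $\ell\ge P$, $\ell(k)=P(k)$ and $\beta\ge0$. Define $c_2\in[k,1]$ by $\ell(c_2)=1$, and put $\delta=1-c_2$. When $\frac12\le c_2<1$, set

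$$\hat p=p_{c_2},\qquad\hat q=1-\hat p,\qquad\pi=\frac\beta{\beta+\delta},\qquad p=\min\big\{1,\max\{\pi,2\pi-\hat p\}\big\}.$$

Let $s_{\max}$ solve $L=1+\beta/k$. For $s\in[0,s_{\max}]$, put

$$V_0=P(k)-\lambda kL\ge0,\qquad V_1=P(k)-\lambda kLe^{-2s}.$$

Let $\tau_0$ be the time at which $F(\mathbf w(\tau))=V_0$, capped at $\ln2$. It depends continuously on $V_0<1$, because $F(\mathbf w(\tau))$ is strictly increasing while it is below $1$. Put

$$\tau_1=\tau_0+2sk,\qquad c_0=1-e^{-\tau_0},\qquad c_1=1-e^{-\tau_1},\qquad U(c)=F(\mathbf w(\tau_0))N_{\tau_0}(c).$$

We extend $U$ continuously to $c=0$ and to $\tau_0=0$. In the latter case, $U(c)$ is $c$ times the initial derivative of $F(\mathbf w(\tau))$. By (8) and Lemma 1(b), $U\ge P$, and $U$ is increasing and convex.

Form the points (3) with $\mathbf y=\mathbf y(k)$, and let $X=\bar{\mathbf x}^{(2)}-\bar{\mathbf h}\ge0$. Define the continuous functions

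$$
\begin{aligned}
\Phi&=p^2+2pqk+\min\{X,\ q^2V_0/\lambda\}-c_2,\\
\Psi&=\max\big\{U(c_1)-\ell(c_1),\ c_1-\min\{k,\tfrac12\}\big\}.
\end{aligned}
$$

**Step 3: A fixed point.** The pairs $(k,\lambda)$ form a connected staircase. We start at the first interior vertex of $P$ with the initial slope, and alternately decrease $\lambda$ and increase $k$. We will find a compact piece of the staircase on which $\frac12\le c_2<1$, with $\Phi<0$ at its start and $\Phi>0$ at its end, for every $s$.

If $P$ reaches $1$ before $c=1$, then eventually $c_2\in(\frac12,1)$ is constant and $\beta\to\infty$. Otherwise $\delta\to0$ as $\ell$ approaches the last segment of $P$. In that case $\beta$ has a positive limit, so $1-\pi=O(\delta)=o(\hat q)$. In both cases we reach a pair with $\frac12<c_2<1$ and $p=1$. There $\Phi>0$, and we end the piece.

If $c_2>\frac12$ up to this pair, start the piece at the beginning of the staircase. There $\beta=p=V_0=0$, so $\Phi<0$. Otherwise start at the last pair with $c_2=\frac12$. At that pair, $k\le\frac12$, $\hat p=\frac12$ and $\ell(0)=\pi$.

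The convex function $\frac7{16}N_{\ln(4/3)}$ takes the values $\frac7{16},\frac{28}{37},1$ at $0,\frac13,\frac12$. Since (9) fails, we must have $\pi<\frac7{16}$. Hence $p=\pi$ and $q^2V_0/\lambda\le q^2\beta=pq/2$. If $\Phi\ge0$, then

$$p^2+2pqk+pq/2\ge\tfrac12.$$

Together with $p<\frac7{16}$ and $k\le\frac12$, this forces $k>\frac13$ and $p>\frac13$. But then $\ell(\frac13)=(2+p)/3>\frac{28}{37}$, and convexity gives (9). So $\Phi<0$ at this start too.

Parametrize the piece by $a\in[0,1]$, and write $s=b\,s_{\max}$ with $b\in[0,1]$. Apply Brouwer's theorem to the map $(a,b)\mapsto(a-\Phi,b-\Psi)$, followed by projection onto the unit square. At a fixed point, $\Phi=0$. This implies $p<1$ and $\beta>0$, so $s_{\max}>0$. We have obtained

$$\Phi=0,\qquad \Psi\le0\ \text{ if }s>0,\qquad\Psi\ge0\ \text{ if }V_0>0.\tag{10}$$

Fix these parameters. Since $V_0/\lambda=\beta-(L-1)k$, the equation $\Phi=0$ gives

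$$p^2+2pqk\ \le\ c_2\ \le\ p^2+2pqk+q^2\big(\beta-(L-1)k\big).\tag{11}$$

**Step 4: Bounds on $\beta$.** If $\pi\le\hat p$, then $\beta\le\delta\hat p/\hat q=\sqrt{c_2\delta}\le\frac12$. Otherwise $p>\hat p\ge\frac12$ and $2\pi=p+\hat p$. Put $r=\hat p/\hat q$, so that $\delta=1/(1+r^2)$. The Cauchy–Schwarz bound $1/(q+\hat q)\le0.42^2/q+0.58^2/\hat q$ gives

$$\beta=\frac{2\delta}{q+\hat q}-\delta\le0.3528\frac\delta q+\frac{0.6728r-0.3272}{1+r^2}\le0.3528\frac\delta q+0.2105 .$$

Here we used $\max_r(a+br)/(1+r^2)=(a+\sqrt{a^2+b^2})/2$. By (11), $\delta/q\le q+2p(1-k)$. This is at most $2$, and it is at most $\frac32-k$ when $k\ge\frac12$.

In all cases, $\beta<1$. By (8) and $V_0\le\lambda\beta$, the greedy curve reaches $V_0$ by time $k\ln(1+\beta/k)\le\ln(1+\beta)$. Hence

$$F(\mathbf w)=V_0,\qquad\tau_0\le k\ln(1+\beta/k)<\ln2.\tag{12}$$

We also claim that

$$(\beta+k)(1-2^{-1/k})\ge\tfrac34\big(\beta+\tfrac12\big)\qquad\text{if }k\ge\tfrac12.\tag{13}$$

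The bounds just proved give:

| range of $k$ | $[0.5,0.55]$ | $[0.55,0.6]$ | $[0.6,0.7]$ | $[0.7,1]$ |
|---|---|---|---|---|
| upper bound on $\beta$ | $0.564$ | $0.546$ | $0.529$ | $0.5$ |

Inequality (13) is an equality at $k=\frac12$, and it becomes harder as $\beta$ grows. By the convexity of $N_{\ln2}$, it suffices to check each column at its right endpoint. There the left sides are at least $0.79809$, $0.7850$, $0.7724$, $0.75$. The right sides are $0.798$, $0.7845$, $0.77175$, $0.75$.

**Step 5: The pair $(s,p)$ is admissible.** If $s>0$, then (10) gives $c_1\le\min\{k,\frac12\}$. Hence $2s\le-\ln(1-c_1)/c_1\le2\ln2$.

Suppose $p\le\frac12$. Then $p=\pi$ and $q^2\beta=pq\delta$, so (11) gives

$$c_2\le p^2+pq\delta+\big(2pq-q^2(L-1)\big)k .$$

The coefficient of $k$ is positive, since $p^2+pq\delta<\frac12\le c_2$. Replace $k$ by $c_2$ and divide by $c_2$. This yields $q^2(L-1)\le2p^2+3pq-1$, that is, $L\le p/q^2$. So $qL\le1$, and Lemma 2(a) gives (5). Moreover, $p/q^2\ge1$ implies $p\ge\frac38$. By convexity, $p/q^2\le8p-2$ on $[\frac38,\frac12]$. Hence $e^s\le L\le8p-2$, as required.

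Suppose $p=\frac12+\gamma$ with $\gamma>0$. Only (5) needs proof, and by Lemma 2(b) we may assume $\gamma\le0.023$. We claim that

$$\beta\le\beta':=\frac{1+\gamma}{2(1-\gamma)}.$$

This is clear if $\pi\le\hat p$. Otherwise $\hat p=\frac12+\hat\gamma$ with $0\le\hat\gamma<\gamma$. Since $\delta=\hat q^2/(\hat p^2+\hat q^2)\le2\hat q^2$,

$$\beta=\delta\,\frac{p+\hat p}{q+\hat q}\le\frac{(1-2\hat\gamma)^2}2\cdot\frac{1+\gamma+\hat\gamma}{1-\gamma-\hat\gamma}\le(1-2\hat\gamma)(1+\hat\gamma)\beta'\le\beta'.$$

Put $k'=(\frac12-p^2)/(2pq)$ and

$$M=\frac{\beta'}{k'}=\frac{1+\gamma}{1-\gamma}\Big(1+\frac{4\gamma}{1-4\gamma-4\gamma^2}\Big).$$

This is convex in $\gamma$, because its power series has nonnegative coefficients. Its values at $0$ and $0.023$ are $1$ and less than $1.154$. Therefore $M\le1.059+4.24\gamma<2$. By (11), $k\ge k'-V_0/(2\lambda)$. Hence $Mk\ge\beta-V_0/\lambda=(L-1)k$. So $L\le2.059+4.24\gamma$, and Lemma 2(b) gives (5).

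**Step 6: The point $\mathbf x^{(1)}$.** Jensen's inequality gives $\bar{\mathbf x}^{(1)}\le c_1$, and $c_1\le\frac12$ by (10) and (12). By Lemma 4(a), (7) and (8),

$$F(\mathbf x^{(1)})\ge V_1\ge(1-e^{-\tau_1/k})P(k).\tag{14}$$

We claim that

$$V_1\ge\rho(c_1)\ell(c_1).\tag{15}$$

Suppose $s=0$. Then $V_1=V_0=\lambda\beta>0$, so $\Psi\ge0$. If $U(c_1)\ge\ell(c_1)$, the claim follows from $V_0=\rho(c_1)U(c_1)$. Otherwise $c_1\ge k$, since $c_1<\frac12$. The function $x\ln(1+\beta/x)$ is increasing, so (12) gives $\tau_0\le c_1\ln(1+\beta/c_1)$. This is (15).

Suppose $s>0$. If $c_1=k$, the claim is (14). If $c_1=\frac12<k$, it follows from (13) and (14). Otherwise (10) gives $V_0=0$ or $U(c_1)=\ell(c_1)$. In both cases, $\ell(c_1)-V_0=\ell(c_1)e^{-\tau_0/c_1}$. With $\nu=k/c_1\ge1$, Lemma 2(c) yields

$$
\begin{aligned}
\ell(c_1)-V_1&=\lambda c_1\big(1-(1-Le^{-2s})\nu\big)\\
&\le\lambda c_1\big(1+(L-1)\nu\big)e^{-2s\nu}\\
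&=\big(\ell(c_1)-V_0\big)e^{-2sk/c_1}=\ell(c_1)e^{-\tau_1/c_1}.
\end{aligned}
$$

This is again (15).

**Step 7: The point $\mathbf x^{(2)}$.** On $[0,\tau_0]$, inequality (7) gives $\frac d{d\tau}F(\mathbf w(\tau))\ge(P(k)-V_0)/k=\lambda L$. So Lemma 4(b) applies. It shows that $X\le q^2V_0/\lambda$, and $\Phi=0$ becomes

$$\bar{\mathbf x}^{(2)}=p^2+2pqk+X=c_2.$$

Let $Q(x)=x^2(1-\lambda)+2x(1-x)\lambda\beta=\lambda\big(2\beta x-(\beta+\delta)x^2\big)$. This concave quadratic has its maximum at $\pi$, and $|p-\pi|\le|\hat p-\pi|$. By Lemma 4(b), (7) and (1),

$$
\begin{aligned}
F(\mathbf x^{(2)})&\ge p^2+2pqP(k)+\lambda X=\lambda c_2+Q(p)\\
&\ge\lambda c_2+Q(\hat p)=\hat p^2+2\hat p\hat q\,\ell(c_2)=\rho(c_2).
\end{aligned}\tag{16}
$$

**Step 8: All budgets.** Recall that $F$ is concave along each segment of the candidate.

- The greedy portion serves $[0,c_0]$, since $c_0<\frac12$.
- Suppose $c_0<c_1$, so that $s>0$. On $[c_0,c_1]$, the function $\rho U\ge\rho P$ is convex, being a product of nonnegative increasing convex functions. It equals $F(\mathbf w)$ at $c_0$. At $c_1$ it is at most $F(\mathbf x^{(1)})$, by $\Psi\le0$ and (15). So the first segment serves this interval.
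- On $[c_1,c_2]$, the function $\rho\ell\ge\rho P$ is convex by Lemma 1(a). By (15) and (16), the second segment serves this interval.
- For $c\ge c_2$, the last segment has value at least $1-(1-c)\frac{1-\rho(c_2)}{1-c_2}$. This is at least $\rho(c)$, because $\frac{1-\rho(c)}{1-c}$ is increasing on $[\frac12,1)$. □

*Proof of Theorem 1.* Undo the scaling. By Theorem 2, some candidate has value at least $(\rho(c)-3\eta)P(c)$ at every budget $cn$. For the greedy curve and $c>1-\eta$, this uses (8) with $k=1$.

Along a nested path, $L_1$ distance equals the difference in budget. So if rounding the parameters to the grid moves the path by at most $d$ in $L_1$, then its point of any given budget moves by at most $2d$. The function $F$ is $1$-Lipschitz in $L_1$, and $P(c)\ge1/n$ for $c\ge1/n$. Polynomial grids and sample sizes therefore let step 4 select a path with

$$F(\mathbf x(t))\ge\big(\rho(t/n)-O(\eta)\big)P(t/n)\qquad\text{for all }t\ge1.$$

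Lemma 5 gives $P(t/n)\ge\mathrm{OPT}(t)$ and the running time. For $t<1$, step 5 gives $F(\mathbf x(t))\ge tF(\mathbf x(1))$, while $\mathrm{OPT}(t)\le t\max_if(\{i\})\le t\,\mathrm{OPT}(1)$. □

#### 4.3.2 Orderings for the Discrete Problem

**Corollary 1.** *Given the path of Theorem 1, one can sample an ordering of $\Omega$ whose prefixes $S_j$ satisfy*

$$\mathbb Ef(S_j)\ge\big(\rho(j/n)-\varepsilon-3j^{-1/3}\big)\mathrm{OPT}(j)\qquad\text{for all }j=1,\dots,n.$$

*Proof.* Draw independent uniform thresholds $r_i\in[0,1]$, and let $R_j=\{i:r_i<(1-j^{-1/3})x_i(j)\}$. These sets are nested. Order the users by their first appearance, with the remaining users last. Then $R_j\subseteq S_j$ whenever $|R_j|\le j$.

By concavity, $\mathbb Ef(R_j)\ge(1-j^{-1/3})F(\mathbf x(j))$. The size $|R_j|$ has mean $j-j^{2/3}$ and variance at most $j$. Hence $\Pr(|R_j|>j)\le j^{-1/3}$ and $\mathbb E(|R_j|-j)^+\le\sqrt j$. When $|R_j|>j$, we have $f(R_j)\le(|R_j|/j)\mathrm{OPT}(j)$. That event therefore contributes at most $2j^{-1/3}\mathrm{OPT}(j)$ to $\mathbb Ef(R_j)$. □

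#### 4.3.3 Optimality of the Ratio

The following known bound shows that $\rho$ cannot be raised in Theorem 1.

**Theorem 3** ([Filmus et al. 2025; Feldman and Kuhnle 2025]). *Fix a rational $c\in(0,1)$ and $\varepsilon>0$. Any randomized algorithm with ratio $\rho(c)+\varepsilon$ at the single budget $cn$ needs exponentially many value queries.*

*Proof.* Randomized pipage rounding turns a fractional solution with an integer budget into a feasible set, with no loss in expectation [Calinescu et al. 2011]. So we may assume that the output is a set. For $c\ge\frac12$, the statement is Theorem 1.4 of Filmus et al., with the closed form in their Section 3.1. For completeness, we give a short argument for $c<\frac12$, using the standard device of a hidden optimum [Vondrák 2013].

Choose a uniformly random set $O$ of size $cn$. For a set $S$, put

$$a=\frac{|S\cap O|}{cn},\qquad b=\frac{|S\setminus O|}{(1-c)n},\qquad z=ca+(1-c)b=\frac{|S|}{n}.$$

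Let $G(a,b)=1-(1-a)(1-b)^{1/c-1}$, and fix a small $\gamma>0$. Define $f(S)=G(a-(1-c)\gamma,\ b+c\gamma)$ if $a-b\ge\gamma$, and $f(S)=G(z,z)$ otherwise.

The two expressions and their gradients agree on the line $a-b=\gamma$. Their partial derivatives are nonnegative and nonincreasing in both variables. Hence $f$ is monotone and submodular, and $f(O)\ge1-\gamma$.

For a fixed $S$, Hoeffding's inequality gives $\Pr(a-b\ge\gamma)\le e^{-2\gamma^2c^2(1-c)^2n}$. Run the algorithm with the answers $G(z,z)$, which do not depend on $O$. If it makes subexponentially many queries, then with probability $1-o(1)$ all queries and the output satisfy $a-b<\gamma$. The true run is then identical, and its value is at most $G(c,c)=\rho(c)$. □

## 5 Conclusion and Future Work

A single nested plan of discounts matches, at every budget, the best worst-case ratio available to a value oracle algorithm that is told the budget. The plan consists of a greedy phase and at most three segments.

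We have not optimized the running time, and an implementation competitive with reverse influence sampling would be valuable. A deterministic version is also open. Finally, Theorem 3 concerns general submodular objectives. Coverage functions admit a ratio above $3/4$ at $c=1/2$ [Filmus et al. 2025], so explicit diffusion models may allow better nested paths.

## References

M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz. 2026. "Incremental submodular maximization: Better than greedy." arXiv:2606.28558.

N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. 2014. "Submodular maximization with cardinality constraints." In: *Proc. SODA*.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. 2011. "Maximizing a monotone submodular function subject to a matroid constraint." *SIAM J. Computing*, 40, 6.

R. Carr, L. Fleischer, V. Leung, and C. Phillips. 2000. "Strengthening integrality gaps for capacitated network design and covering problems." In: *Proc. SODA*.

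M. Feldman and A. Kuhnle. 2025. "Bicriteria submodular maximization." arXiv:2507.10248.

M. Feldman, J. Naor, and R. Schwartz. 2011. "A unified continuous greedy algorithm for submodular maximization." In: *Proc. FOCS*.

Y. Filmus, R. Schwartz, and A. V. Smal. 2025. "Separating coverage and submodular: Maximization subject to a cardinality constraint." In: *Proc. IPCO*. arXiv:2411.05553.

J. Laitila and A. Moilanen. 2015. "New performance guarantees for the greedy maximization of submodular set functions." arXiv:1506.00423.

L. Mualem and M. Feldman. 2022. "Using partial monotonicity in submodular maximization." arXiv:2202.03051.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. "An analysis of approximations for maximizing submodular set functions—I." *Mathematical Programming*, 14.

B. Qi. 2022. "On maximizing sums of non-monotone submodular and linear functions." arXiv:2205.15874.

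A. K. Umrawal, E. W. Robson, V. Aggarwal, and C. J. Quinn. 2026. "Maximizing the spread of influence through a social network using partial incentives." *Journal of Artificial Intelligence Research*, 86, Article 15.

J. Vondrák. 2013. "Symmetry and approximability of submodular maximization problems." *SIAM J. Computing*, 42, 1.

M. Zinkevich. 2003. "Online convex programming and generalized infinitesimal gradient ascent." In: *Proc. ICML*.
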